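# Variance-Aware Private Mean Estimation in an Unknown Basis, in One Pass and Nearly Linear Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

For private mean estimation in $\ell_2$, the right Gaussian noise has covariance proportional to $\Sigma^{1/2}$, where $\Sigma$ is the covariance of the data. The PLAN algorithm of Aumüller, Lebeda, Nelson and Pagh produces such noise cheaply when $\Sigma$ is diagonal. Its authors ask how to exploit skew in an unknown basis, and suggest private PCA. We show that the basis does not have to be learned, or even stored.

Our algorithm is $(\varepsilon,\delta)$-differentially private on every stream of $n$ vectors in $\mathbf R^d$. In the real-arithmetic model it makes one pass, stores $\tilde O(d)$ numbers, and runs in input-sparsity time up to logarithmic factors. Suppose the stream consists of $n=\tilde\Omega(1/\varepsilon)$ independent samples from a Gaussian, or from a distribution that meets PLAN's concentration condition in its unknown eigenbasis, and that crude bounds on location and scale are known. Then privacy adds $\ell_2$ error
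$$\tilde O\!\left(\frac{\operatorname{tr}\Sigma^{1/2}}{\varepsilon n}\sqrt{1+\frac{d}{\varepsilon n}}\right).$$
For Gaussians and $n\ge d/\varepsilon$, this matches, up to logarithmic factors, the best error attainable with known covariance and unlimited resources. Privacy follows from an uncertainty inequality that the algorithm's internal state satisfies on all inputs.

## 1 Introduction

Computing an average takes one pass and $d$ counters. Making the average differentially private requires noise, and the error depends on how well the noise fits the data.

Let $\sigma\in\mathbf R^d$ list the square roots of the *eigenvalues* of the data covariance $\Sigma$, so that $\|\sigma\|_1=\operatorname{tr}\Sigma^{1/2}$. Spherical noise gives $\ell_2$ error about $\sqrt d\,\|\sigma\|_2/(\varepsilon n)$, and so does noise with covariance proportional to $\Sigma$. Aumüller et al. [1] showed, for diagonal $\Sigma$, that the intermediate shape $\Sigma^{1/2}$ gives $\|\sigma\|_1/(\varepsilon n)$. Dagan et al. [2] proved this rate nearly optimal for Gaussians with known covariance.

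When $\Sigma$ is unknown and not diagonal, the square root is a computational obstacle. Spherical noise needs no data, and noise shaped like $\Sigma$ is a random combination of centered records. Noise shaped like $\Sigma^{1/2}$ appears to need a $d\times d$ matrix. So does checking that a given record is hidden by that noise.

**Motivating example.** Let $\sigma_i=1/i$, and let the eigenvectors be unknown orthonormal vectors with entries $\pm1/\sqrt d$. All coordinates have the same variance, so coordinate-wise budgeting gives error about $\sqrt d/(\varepsilon n)$. An analyst who knew the basis would get about $(\log d)/(\varepsilon n)$. We match that analyst up to logarithmic factors once $n\ge d/\varepsilon$, with memory for only polylogarithmically many vectors.

This paper makes three contributions:

- A one-pass estimator with nearly linear time and memory that adapts to an unknown basis (Section 3).
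- A way to prove worst-case privacy of a noisy momentum method without assuming that its iterations are stable (Sections 4.1 and 4.2).
- An extension, for Gaussians and $n=\tilde\Omega(d/\varepsilon)$, to all $\ell_p$ errors with $p\ge2$ (Section 4.5).

**Scope.** The length $n$ is public, and neighboring streams differ in one record. Only the final output is released. Records arrive as lists of nonzero entries, and $\mathrm{nnz}$ is the total number of these entries. Real arithmetic, elementary functions, and standard random variates have unit cost.

Accuracy is proved for *$K$-concentrated* distributions (Definition 4.1). Gaussian and log-concave distributions have $K=O(1)$. A distribution that is well concentrated in the sense of [1], when written in an eigenbasis of $\Sigma$, has $K=O(\log 2d)$. The algorithm knows only a crude bound $R\ge5$ such that
$$\|\mu\|_2\le R,\qquad K\le R,\qquad 1/R\le\|\sigma\|_1\le R, \tag{1}$$
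where $\mu$ is the mean. The notation $\tilde O$ hides powers of $\log(ndR/(\varepsilon\delta\beta))$, where $\beta$ is the failure probability.

**Our results.**

**Theorem 1.1 (simplified version).** *Let $\varepsilon,\delta\in(0,1)$. There is an algorithm that, on every stream, is $(\varepsilon,\delta)$-differentially private, makes one pass, stores $\tilde O(d)$ numbers, and uses $\tilde O(\mathrm{nnz}+n+d)$ operations. On $n=\tilde\Omega(1/\varepsilon)$ independent samples from a $K$-concentrated distribution satisfying (1), its $\ell_2$ error is, with probability at least $0.9$,*
$$O\!\left(\frac{\|\sigma\|_2}{\sqrt n}\right)+\tilde O\!\left(\frac{K\|\sigma\|_1}{\varepsilon n}\sqrt{1+\frac{d}{\varepsilon n}}\right).$$

Up to logarithmic factors, the resources are those of the non-private average.

More resources would not give a substantially better bound of this form. For $n\ge d/\varepsilon$ and small $\delta$, the error matches the lower bound $\Omega(\|\sigma\|_1/(\varepsilon n\log^2d))$ for known Gaussian covariance [2]. For smaller $n$, Gaucher et al. [3] prove that error $\Omega(\sqrt{dg}/n)$ is necessary when $\Sigma$ is a random projection of rank $g$, provided $n\log n\lesssim g\lesssim d$ and $\delta\lesssim1/n$. Taking $g\asymp n\log n$ shows that, for constant $\varepsilon$, the square-root factor is necessary up to logarithms in any bound stated through $\|\sigma\|_1$.

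The unknown-covariance guarantees of [1, 2] depend on $\sum_i\sqrt{\Sigma_{ii}}$, which can exceed $\|\sigma\|_1$ by a factor $\sqrt d$. Privately learning $\Sigma$ first recovers $\|\sigma\|_1$, but takes about $d^{3/2}/\varepsilon$ samples and stores a $d\times d$ matrix [4].

## 2 Preliminaries

### 2.1 Differential privacy

A mechanism $\mathcal A$ is $(\varepsilon,\delta)$-differentially private (DP) if
$$\Pr[\mathcal A(x)\in E]\le e^\varepsilon\Pr[\mathcal A(x')\in E]+\delta$$
for all neighbors $x,x'$ and all events $E$. The *privacy loss* is the log-likelihood ratio of the two output laws, evaluated at an output drawn under $x$. It suffices to show that this loss exceeds $\varepsilon$ with probability at most $\delta$.

We use post-processing and the following standard facts.

1. Adding Laplace noise $\mathrm{Lap}(b)$ to a count gives loss at most $1/b$.
2. Two Gaussians with common covariance $V$, whose means differ by $\Delta$ in the $V^{-1}$-norm, give loss distributed as $\mathcal N(\Delta^2/2,\Delta^2)$.
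3. Adaptively chosen $(\varepsilon,\delta)$-DP mechanisms on fixed disjoint sets of records are jointly $(\varepsilon,\delta)$-DP.
4. Running a $(1,\delta)$-DP mechanism on one uniformly chosen record from each block of $b$ records is $(\ln(1+(e-1)/b),\delta/b)$-DP. This is amplification by subsampling [5], applied after conditioning on the choices in the unchanged blocks.

### 2.2 Notation and parameters

Write $\|x\|_A^2=x^\top Ax$, and $\|X\|_{L^k}=(\mathbf E|X|^k)^{1/k}$ for a random variable $X$. Set
$$k=\lceil C_0\ln(ndR/(\varepsilon\delta\beta))\rceil$$
for a sufficiently large absolute constant $C_0$. Constants hidden by $O(\cdot)$ and $\Omega(\cdot)$ do not depend on $C_0$, so a quantity that is $O(1/k)$ can be taken as small as needed. A probability is *negligible* if it is $(ndk)^{O(1)}e^{-\Omega(k)}$. For large $C_0$, the negligible probabilities below sum to less than $\min(\delta,\beta)$.

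We assume $\varepsilon n\ge k^9$. Otherwise the algorithm returns $0$. Put
$$r=k^3,\quad \tau=k^{-5},\quad \theta=k^{-12},\quad N=k(2k+1),\quad B=\frac{2Nk}{\varepsilon},\quad m=\left\lfloor\frac{\lfloor n/2\rfloor}{3N\lceil2/\varepsilon\rceil}\right\rfloor .$$
Then $m=\Theta(\varepsilon n/k^2)$ and $m\ge k^6$. Let $\omega=2^{-L}$ be the power of two in $[k^5/m,\,2k^5/m)$, so that $1\le L\le k$.

## 3 Algorithm

### 3.1 Overview

PLAN clips in the norm given by $\Sigma^{-1/2}$ and adds noise with covariance proportional to $\Sigma^{1/2}$. Neither matrix is needed explicitly. A few samples from $\mathcal N(0,Q)$ estimate $\|x\|_Q$ through inner products. If $P\succeq Q^{-1}$, one sample from $\mathcal N(0,P)$ hides any change that is short in this norm. So we need samples with $Q\approx\Sigma^{-1/2}$ and $P\approx\Sigma^{1/2}$ on typical data, and with $P\succeq Q^{-1}$ on all data.

Physics suggests a source. In the ground state of a harmonic oscillator with potential $q^\top\Sigma q/2$, position has covariance proportional to $\Sigma^{-1/2}$ and momentum has covariance proportional to $\Sigma^{1/2}$. The relation $P\succeq Q^{-1}$ is the uncertainty principle, which holds for every potential. We imitate this with a classical linear recursion in which each record pushes the oscillator once. The proofs use no physics.

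### 3.2 Building blocks

A *replica* consists of vectors $q_j,v_j\in\mathbf R^d$ for $j=1,\dots,L$. Its *position* is $q=\sum_jq_j$, and its *momentum* is $v=v_L$. Define
$$b_j=1-2^{-j},\qquad \rho=(1-\omega)^2,\qquad \gamma_j=1-\rho^2b_j\le5\cdot2^{-j}.$$
Step $t$, with input $a_t$, computes the force $f_t=-a_t\langle a_t,q_t\rangle$ from the current position $q_t$, and sets
$$\begin{aligned}
q_{j,t+1}&=\rho\,(q_{j,t}+v_{j,t}+f_t)+g_{j,t+1},\\
v_{j,t+1}&=\rho\, b_j(v_{j,t}+f_t)+\gamma_j\,g'_{j,t+1}.
\end{aligned}\tag{2}$$
All $g,g'$ are independent standard Gaussian vectors.

With zero input, each coordinate of $(q_j,v_j)$ is multiplied by
$$F_j=\rho\begin{pmatrix}1&1\\0&b_j\end{pmatrix}$$
and receives noise of covariance $\operatorname{diag}(1,\gamma_j^2)$. This two-dimensional process has a stationary law $\mathcal N(0,C_j^\infty)$. A replica starts at time $1$ with all these pairs drawn independently from their stationary laws. Equivalently, it has run with $a_t=0$ for all $t\le0$.

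> **Algorithm 1: Shape$(a_1,\dots,a_m)$**
>
> 1. Start $2r+1$ independent replicas. Call $r$ of them *monitors* and number the others $0,\dots,r$.
> 2. For $t=1,\dots,m$, let $\hat S_t$ be the average of $\langle a_t,q_t\rangle^2$ over the monitors. With probability $\exp(-(\hat S_t/\tau)^k)$, *accept*: step all replicas with input $a_t$. Otherwise *skip*: step all replicas with input $0$.
> 3. If the number of skips plus $\mathrm{Lap}(4)$ exceeds $k$, return $\bot$. Otherwise return the final position and momentum $(q^{(i)},v^{(i)})$ of replicas $i=0,\dots,r$.

The initial state is not adapted to the data, so early inputs must be small. For every integer $t$, let
$$\bar c_t=\min\{1,e^{\kappa(t-m/2)}\},\qquad \kappa=\frac{6\ln m}{m}.$$
Set $c_t=\bar c_t$ for $t\ge1$, and $c_t=0$ for $t\le0$.

The estimator tries $N$ *candidates*: $k$ for each scale $\nu\in\{2^{-k},2^{-k+1},\dots,2^k\}$.

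> **Algorithm 2: Estimate**
>
> 1. In the first half of the stream, choose one uniformly random record from each block of $\lceil2/\varepsilon\rceil$ records. Give each candidate its own $3m$ consecutive chosen records.
> 2. A candidate of scale $\nu$ pairs up its first $2m$ records. From pair $t$, say $(x,x')$, it forms $y_t=(x-x')/(\sqrt2\,\nu)$. It runs Shape on $a_t=\sqrt{c_t}\,y_t$, and is discarded if the result is $\bot$.
> 3. For $i=1,\dots,r$, the candidate finds a center $o_i$ by $k+1$ bisections of $[-2^k,2^k]$. Each bisection takes $k$ unused records of the candidate and counts those with $\langle x,q^{(i)}\rangle/\nu$ at most the midpoint. It keeps the left half if this count plus $\mathrm{Lap}(1)$ exceeds $k/2$, and the right half otherwise. The center is the midpoint of the final interval.
> 4. Among the last $\lceil n/2\rceil$ records, each candidate *keeps* those with $|\langle x,q^{(i)}\rangle/\nu-o_i|\le3$ for all $i=1,\dots,r$, and *drops* the rest. It maintains the sum and number of its kept records.
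> 5. A candidate *passes* if its number of dropped records plus $\mathrm{Lap}(2N/\varepsilon)$ is at most $B$. Select the passing candidate that minimizes $\nu^2\sum_{i=1}^r\|v^{(i)}\|_2^2$.
> 6. Return the mean of its kept records plus $\dfrac{k\nu}{\varepsilon n}\,v^{(0)}$. Return $0$ if this is undefined.

## 4 Analysis

Let $\|x\|_*^2=x^\top\Sigma^{-1/2}x$, with the inverse taken on the range of $\Sigma$. Then $\mathbf E\|X-\mu\|_*^2=\|\sigma\|_1$. On that range we also have $\|x\|_2^2\le\|\sigma\|_1\|x\|_*^2$.

**Definition 4.1.** For $K\ge1$, a distribution is *$K$-concentrated* if
$$\Pr\big[\|X-\mu\|_*^2>t^2K\|\sigma\|_1\big]\le e^{-t}\qquad\text{for all }t\ge1.$$

### Analysis outline

*Privacy.* Part 1 proves the uncertainty inequality for arbitrary inputs. Part 2 uses it to protect both the records that shape the noise and the records that are averaged.

*Utility.* Part 3 bounds position and momentum on independent inputs. We then show that some candidate drops no record and has small noise.

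### 4.1 Part 1: An uncertainty inequality

Write the state of a replica as $Y=(q_1,\dots,q_L;v_1,\dots,v_L)$. Let $\Pi$ map the state to its position, and let
$$J=\begin{pmatrix}0&I\\-I&0\end{pmatrix}.$$
A step with input $a$ first applies the *kick*
$$T=I+Juu^\top,\qquad u=\Pi^\top a,$$
and then makes a step with zero input. Since $J^\top=-J$ and $u^\top Ju=0$,
$$TJT^\top=J,\qquad T^{-1}=I-Juu^\top,\qquad \det T=1. \tag{3}$$

**Lemma 4.2.** *For any fixed inputs and at any time, the state is a centered Gaussian whose covariance $C$ is positive definite and satisfies*
$$(w^\top Ju)^2\le(u^\top Cu)(w^\top Cw)\qquad\text{for all }u,w. \tag{4}$$
*In particular $\|Ju\|_{C^{-1}}^2\le u^\top Cu$. The covariances $Q$ of the position and $P$ of the momentum satisfy $P^{-1}\preceq Q$.*

*Proof.* The recursion is linear, so the state is a centered Gaussian. We show that each step preserves the property
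$$u^\top Cu+w^\top Cw\ge2\,w^\top Ju\qquad\text{for all }u,w. \tag{5}$$
A kick replaces $C$ by $TCT^\top$, and preserves (5) by (3).

For a zero-input step, consider one coordinate of $(q_j,v_j)$. On this two-dimensional block, $F_jJF_j^\top=\det(F_j)J=(1-\gamma_j)J$. The added noise supplies the missing fraction $\gamma_j$, because
$$u_1^2+\gamma_j^2u_2^2+w_1^2+\gamma_j^2w_2^2\ge2\gamma_j(w_1u_2-w_2u_1).$$
Apply (5) to the transformed vectors and add these inequalities over all blocks. This gives (5) for the new covariance.

The identity matrix satisfies (5), and repeated zero-input steps take it to the stationary covariance in the limit. Hence (5) holds at the start and at all later times. Optimizing over the relative scale and sign of $u$ and $w$ gives (4). Since $J$ is invertible, (4) forces $C\succ0$.

Taking $w=C^{-1}Ju$ gives the first consequence. For the second, take $u=\Pi^\top x$, and let $w$ equal $P^{-1}x$ in the block $v_L$ and zero elsewhere. Then (4) reads $(x^\top P^{-1}x)^2\le(x^\top Qx)(x^\top P^{-1}x)$. ∎

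### 4.2 Part 2: Bounding the privacy loss

One input can affect both the replicas and all later decisions to skip. Lemma 4.2 controls both effects.

**Lemma 4.3.** *Shape is $(1,\delta)$-DP with respect to replacing one input $a_t$.*

*Proof.* Fix a time $t_0$. We compare a run with $a_{t_0}=a$ to the run with $a_{t_0}=0$, and prove $(1/2,\text{negligible})$-indistinguishability in both directions. Applying this twice gives the lemma.

**Few skips.** Modify both runs to stop with $\bot$ once they have made $2k$ skips at times other than $t_0$. This changes each output law by at most $\Pr[\mathrm{Lap}(4)\le-k]$, which is negligible.

**Accurate monitors.** For a *fixed* set of skipped times, let $Q_t$ be the covariance of the position at time $t$, and let $S_t=a_t^\top Q_ta_t$. Let $\mathcal G$ be the event that
$$S_t/2\le\hat S_t\le2S_t$$
in both runs, for every $t$ and every set of at most $2k+1$ skipped times. This event depends only on the monitors' Gaussian randomness. By Lemma A.1 it fails with probability at most $4m(m+1)^{2k+1}e^{-r/16}$, which is negligible.

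Couple the runs before $t_0$. Condition on the monitors' randomness, assumed to lie in $\mathcal G$, on the decisions before $t_0$, and on the decision about $a$. Three cases are immediate:

- If the runs have already stopped, they agree.
- If $a$ is skipped, they differ only by one in the final count. The loss is at most $1/4$.
- The probability of accepting $a$ with $\hat S_{t_0}>2\tau$ is at most $\exp(-2^k)$.

It remains to treat an accepted $a$ with $\hat S_{t_0}\le2\tau$, and hence $S_{t_0}\le4\tau$. Let $u=\Pi^\top a$, and let $C$ be the state covariance before the kick for the fixed earlier decisions. Thus $u^\top Cu=S_{t_0}$.

**Later decisions.** Fix $t>t_0$ and any common sequence of decisions between $t_0$ and $t$. Mark the run with $a_{t_0}=0$ by a superscript $0$. Let $\Phi$ be the linear map that carries the state from just after the kick to time $t$, and put $w=\Phi^\top\Pi^\top a_t$. For each monitor,
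$$\langle a_t,q_t\rangle-\langle a_t,q_t^0\rangle=(w^\top Ju)\,\langle a,q_{t_0}\rangle .$$
Later noise only adds variance, so $w^\top Cw\le S_t^0$. Take root mean squares over the monitors, and use (4) and $\mathcal G$:
$$\Big|\sqrt{\hat S_t}-\sqrt{\hat S_t^0}\Big|\le\sqrt{S_t^0\,S_{t_0}\,\hat S_{t_0}}\le4\tau\sqrt{\hat S_t^0}.$$
So the values $\chi_t=(\hat S_t/\tau)^k$ in the two runs agree within a factor $e^{\Delta}$, where $\Delta=O(k\tau)$.

A skip has probability $1-e^{-\chi_t}$. This function is increasing, concave, and zero at zero, so a skip contributes loss at most $\Delta$. An acceptance contributes at most $(e^\Delta-1)\chi_t\le2\Delta\chi_t$.

From the start of a stretch of consecutive acceptances, the values $\chi_t$ along that stretch are determined. The stretch therefore accumulates $\sum\chi_t>k$ with probability at most $e^{-k}$. There are at most $2k$ later skips and $2k+1$ stretches. Except with negligible probability, all later decisions together have loss $O(k^2\Delta)=O(k^3\tau)$.

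**Returned replicas.** The Gaussian randomness of replicas $0,\dots,r$ is independent of all decisions. Just after the kick, such a replica has state $TY$ in one run and $Y$ in the other, where $Y\sim\mathcal N(0,C)$. By (3), the loss from revealing this state is, according to the direction of comparison,
$$\tfrac12\big(\|T^{\pm1}Y\|_{C^{-1}}^2-\|Y\|_{C^{-1}}^2\big)
=\pm(u^\top Y)\big((Ju)^\top C^{-1}Y\big)+\tfrac12(u^\top Y)^2\|Ju\|_{C^{-1}}^2 .$$
By Lemma 4.2, both Gaussian factors have variance at most $4\tau$, and $\|Ju\|_{C^{-1}}^2\le4\tau$. The total loss over $r+1$ replicas is thus $O(rk\tau)=O(k^4\tau)$, except with negligible probability.

In both runs, the output is the same randomized function of these states and the later decisions. The total loss is $O(k^4\tau)=O(1/k)\le1/2$. Averaging over the conditioning completes the proof. ∎

**Lemma 4.4.** *Estimate is $(\varepsilon,\delta)$-DP, even if it also reveals the selected candidate and that candidate's vectors $(q^{(i)},v^{(i)})$ for $i=1,\dots,r$.*

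*Proof.* Suppose the changed record is in the first half. Each chosen record enters at most one call to Shape or one noisy count. So Steps 2 and 3, including the vectors $v^{(0)}$, are $(1,\delta)$-DP in the chosen records. Subsampling makes them $(\varepsilon,\delta)$-DP. The rest is post-processing.

Now suppose the changed record is in the second half. Condition on the choices in Step 1 and on all decisions in Shape. For each candidate, $q^{(1)},\dots,q^{(r)}$ are then independent $\mathcal N(0,Q)$ vectors. The vector $v^{(0)}\sim\mathcal N(0,P)$ is independent of everything used in Steps 3–5.

Consider the records that occur in the second half of either stream. By Lemma A.1, except with negligible probability, every candidate and every pair $x,x'$ of these records satisfy
$$\|x-x'\|_Q^2\le\frac2r\sum_{i=1}^r\langle x-x',q^{(i)}\rangle^2 .$$
If both records are kept, the right side is at most $72\nu^2$. Lemma 4.2 then gives $\|x-x'\|_{P^{-1}}\le9\nu$.

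The counts in Step 5 have total loss at most $\varepsilon/2$. Except with negligible probability, their noises are all at most $B$ in absolute value. The selected candidate then drops at most $2B$ records, so its kept sets on the two streams share at least $n/2-2B-1\ge n/4$ records.

Each of the two kept means is within $36\nu/n$ of the mean of the shared records, in the $P^{-1}$-norm. Relative to the noise in Step 6, their distance is at most $72\varepsilon/k$. The resulting loss is $O(\varepsilon/\sqrt k)\le\varepsilon/2$, except with negligible probability. ∎

### 4.3 Part 3: Bounding position and momentum

Let $z$ act on sequences by $(zx)_t=\rho\,x_{t-1}$. A function $F(z)=\sum_l\hat F_lz^l$ then acts as a filter:
$$(Fx)_t=\sum_{l\ge0}F_l\,x_{t-l},\qquad F_l=\rho^l\hat F_l .$$
The second line of (2) says $(1-b_jz)(v_j+f)=f+\gamma_jg'_j$. Substituting in the first line and summing over $j$ gives
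$$(1-z)q=\phi f+e,\qquad
\phi(z)=\sum_{j=1}^L\frac{z}{1-b_jz},\qquad
e=\sum_{j=1}^L\Big(g_j+\frac{\gamma_jz}{1-b_jz}\,g'_j\Big). \tag{6}$$
The sequence $e$ is stationary, Gaussian, and isotropic. Since $\gamma_j/|1-b_jz|\le5$ for $|z|\le1$, its spectral density is at most $26L$. Hence a coordinate of $(Fe)_t$ has variance at most $26L\sum_lF_l^2$.

For $h\ge0$, define
$$D=\frac1{1-z+h\phi},\qquad G=\phi D,\qquad A=\frac{b_Lz(1-z)}{1-b_Lz}\,D .$$
Note that $G_0=A_0=0$. The following estimates are proved in Appendix B. They are the reason for using $L$ geometrically spaced values $1-b_j$.

**Lemma 4.5.** *Let $0\le h\le1/(1296L^3)$ and $\lambda=\sqrt h+\omega$. Then:*

*(a) Each $F\in\{D,\ A,\ \sqrt h\,A/(1-z),\ \sqrt h\,G\}$ satisfies $\sum_le^{2\omega l}F_l^2=O(L^4/\lambda)$.*

*(b) $|G_l|=O(L^2e^{-\omega l}/\lambda)$.*

*(c) $l\,h\,|G_l|=O(L^3e^{-\omega l})$.*

**Lemma 4.6.** *Let $y_1,\dots,y_m$ be independent copies of a vector $y$. Put $H=\mathbf E\,yy^\top$ and $\Lambda=H^{1/2}+\omega I$, and suppose $\|y\|_{\Lambda^{-1}}^2\le\theta$ almost surely. Run a replica on $a_t=\sqrt{c_t}\,y_t$ without skips. Then*
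$$\mathcal M:=\sup_{t\le m+1}\ \sup_{\|x\|_{\Lambda^{-1}}\le1}\sqrt{\bar c_t}\,\|\langle x,q_t\rangle\|_{L^k}=O(k^3),$$
*and the final momentum satisfies $\mathbf E\|v\|_2^2=O(k^5\operatorname{tr}\Lambda)$.*

*Proof.* Taking expectations in the assumption gives $\operatorname{tr}(H\Lambda^{-1})\le\theta$. So every eigenvalue $h$ of $H$ has $h/(\sqrt h+\omega)\le\theta$, and hence $h\le2\theta$. Thus Lemma 4.5 applies to all eigenvalues of $c_tH$, and $\|\Lambda\|\le1$.

The supremum $\mathcal M$ is finite, since the inputs are bounded and the process is stationary up to time $1$. For every fixed $y$ in the support,
$$\|\langle y,q_s\rangle\|_{L^k}\le\mathcal M\sqrt{\theta/\bar c_s}. \tag{7}$$

**Position.** Fix $x$ with $\|x\|_{\Lambda^{-1}}\le1$. For $t\le0$ we have $q_t=(De)_t$ with $h=0$. Since $\bar c_t\le m^{-3}\le\omega$ and $\|x\|_2\le1$, these times contribute $O(\sqrt{kL^5})=O(k^3)$ to $\mathcal M$.

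Now fix $t\ge1$. For $s<t$, write $f_s=-c_tHq_s+\eta_s$, where
$$\eta_s=-\xi_s+(c_t-c_s)Hq_s,\qquad \xi_s=c_s(y_sy_s^\top-H)q_s,$$
and $\xi_s=0$ for $s\le0$. Evaluate the filters at the matrix $c_tH$, one eigenvalue at a time. Solving (6) gives
$$q_t=(De)_t-\sum_{l\ge1}G_l\,\xi_{t-l}+\sum_{l\ge1}(c_t-c_{t-l})\,HG_l\,q_{t-l}. \tag{8}$$
This is justified because the filters are absolutely summable and the sequences are bounded in $L^k$. We bound the contributions of the three terms to $\sqrt{c_t}\langle x,q_t\rangle$, using
$$(c_tH)^{1/2}+\omega I\succeq c_t\Lambda .$$

*First term.* By Lemma 4.5(a), it is Gaussian with variance $O(L^5)$. Its $L^k$ norm is $O(k^3)$.

*Second term.* Up to sign, it is the sum over $1\le s<t$ of
$$X_s=\sqrt{c_t}\,\langle G_{t-s}x,\xi_s\rangle .$$
These are martingale differences when all Gaussian randomness is revealed first and the $y_s$ are revealed one by one. Their conditional variances satisfy
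$$\mathbf E_{s-1}X_s^2\le c_tc_s^2\ \mathbf E_y\big[\langle G_{t-s}x,y\rangle^2\langle y,q_s\rangle^2\big].$$
Minkowski's inequality, (7), the bound $c_s\le c_t$, and Lemma 4.5(a) give
$$\Big\|\sum_s\mathbf E_{s-1}X_s^2\Big\|_{L^{k/2}}
\le\theta\mathcal M^2c_t\sum_lx^\top G_l(c_tH)G_lx=O(L^4\theta\mathcal M^2).$$
By Lemma 4.5(b) and Cauchy–Schwarz, $|\langle G_lx,y\rangle|=O(L^2\sqrt\theta/c_t)$. Together with (7), this gives $\|X_s\|_{L^k}=O(L^2\theta\mathcal M)$. Since $m^{1/k}\le2$, Lemma A.2 bounds the $L^k$ norm of the second term by
$$O(kL^2\sqrt\theta)\,\mathcal M\le\mathcal M/4 .$$

*Third term.* The definition of $c_t$ gives
$$0\le c_t-c_{t-l}\le\kappa l\,c_t+m^{-3},\qquad c_t/\bar c_{t-l}\le e^{\kappa l}.$$
The matrix $HG_l$ commutes with $\Lambda$, and $\kappa\le\omega$. By Lemma 4.5(b) and (c), the $L^k$ norm of the third term is at most
$$\mathcal M\sum_{l\ge1}e^{-\omega l/2}\,O\!\Big(\kappa L^3+\frac{L^2}{m^3\omega}\Big)
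=O\!\Big(\frac{\kappa L^3}{\omega}\Big)\mathcal M=O(1/k)\,\mathcal M\le\mathcal M/4 .$$

Altogether $\mathcal M\le O(k^3)+\mathcal M/2$, which proves the first claim. In particular $\theta\mathcal M^2=O(k^{-6})$.

**Momentum.** Take $t=m+1$, so that $c_t=1$. Since $1-HG=(1-z)D$, we have $f=-HDe+(1-z)D\eta$. Substituting in the second line of (2) gives
$$v_L=\frac{\gamma_L}{1-b_Lz}\,g'_L-\frac{HA}{1-z}\,e+A\eta .$$
Project onto a unit eigenvector $x$ of $H$ with eigenvalue $h$, and let $\lambda=\sqrt h+\omega$. There are four contributions.

- The $g'_L$ term has variance $\gamma_L^2/(1-\rho^2b_L^2)\le\gamma_L\le5\lambda$.
- The $e$ term has variance $O(L^5h/\lambda)=O(L^5\lambda)$, by Lemma 4.5(a).
- The variables $\langle x,\xi_s\rangle$ are uncorrelated. By (7), their second moments are at most $h\theta\mathcal M^2\le h$. They contribute $h\sum_lA_l^2=O(L^4\lambda)$ to the second moment.
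- The rest of $\eta$ vanishes at lags $l\le m/2$. Its contribution has $L^2$ norm at most
$$\sum_{l>m/2}|A_l|\,h\,\mathcal M\lambda^{-1/2}e^{\kappa l/2}
=O\big(L^2\mathcal M\lambda\,\omega^{-1}e^{-\omega m/4}\big)\le\sqrt\lambda,$$
because $\omega m\ge k^5$.

Hence $\mathbf E\langle x,v\rangle^2=O(k^5\lambda)$. Summing over an eigenbasis finishes the proof. ∎

### 4.4 Proof of Theorem 1.1

**Theorem 4.7.** *Let $\varepsilon,\delta,\beta\in(0,1)$. On every stream, Estimate is $(\varepsilon,\delta)$-DP, makes one pass, stores $\tilde O(d)$ numbers, and uses $\tilde O(\mathrm{nnz}+n+d)$ operations.*

*Suppose that $\varepsilon n\ge k^9$ and that the records are independent samples from a $K$-concentrated distribution satisfying (1). Let $\bar x$ be the mean of the last $\lceil n/2\rceil$ records. With probability at least $1-\beta$, the output $\tilde\mu$ satisfies*
$$\|\tilde\mu-\bar x\|_2=\tilde O\!\left(\frac{K\|\sigma\|_1}{\varepsilon n}\sqrt{1+\frac d{\varepsilon n}}\right).$$

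Since $\mathbf E\|\bar x-\mu\|_2^2\le2\|\sigma\|_2^2/n$, this implies Theorem 1.1.

*Proof.* Privacy is Lemma 4.4.

**Resources.** The algorithm uses the records in arrival order and holds $k^{O(1)}$ vectors. Only the steps (2) need care, because they appear to touch all coordinates.

We update a coordinate only when an input is nonzero there, and once more at the end of Shape. In between, that coordinate makes zero-input steps independently of the others. To perform $l$ such steps exactly, multiply its $j$th pair by $F_j^l$ and add Gaussian noise of covariance
$$C_j^\infty-F_j^lC_j^\infty(F_j^l)^\top .$$
This takes $O(\log m)$ operations on $2\times2$ matrices. So each nonzero entry, each record, and each coordinate costs $k^{O(1)}$ operations.

**A suitable scale.** By (1), one of the candidate scales satisfies
$$\nu_0\le\nu<2\nu_0,\qquad \nu_0=2k^2K\|\sigma\|_1/\theta .$$
For this scale, $y_t$ has second moment $\Sigma/\nu^2$. For $s\ge1$,
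$$\Pr\big[\|\nu y_t\|_*^2>2s^2K\|\sigma\|_1\big]\le2e^{-s}.$$
In the analysis, replace $y_t$ by zero when this threshold is exceeded for $s=k$. This changes the inputs with negligible probability.

Let $H$ be the second moment after truncation. Integrating the tail bound gives
$$0\preceq\Sigma/\nu^2-H\preceq O\big(k^2e^{-k}K\|\sigma\|_1^2/\nu^2\big)I\preceq\omega^2I .$$
The square root is operator monotone, so
$$\Sigma^{1/2}/\nu\preceq\Lambda=H^{1/2}+\omega I,\qquad
\operatorname{tr}\Lambda\le\|\sigma\|_1/\nu+d\omega\le1+d\omega .$$
Therefore $\|x/\nu\|_{\Lambda^{-1}}^2\le\|x\|_*^2/\nu$ on the range of $\Sigma$. In particular, Lemma 4.6 applies to the truncated inputs.

**A good candidate.** Call a record *typical* if $\|x-\mu\|_*^2\le k^2K\|\sigma\|_1$. All records are typical except with negligible probability. Condition on a second half consisting of typical records, and consider one candidate of scale $\nu$.

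First let its replicas run on the truncated inputs without skips. A random variable exceeds twice its $L^k$ norm with probability at most $2^{-k}$. By Lemma 4.6, the following hold except with negligible probability:

- Every monitor has $\langle a_t,q_t\rangle^2\le4\theta\mathcal M^2\le\tau/2$ at every step.
- Every record $x$ used in Steps 3 and 4 has $|\langle x-\mu,q^{(i)}\rangle|/\nu\le2\sqrt\theta\mathcal M\le1$ for all $i$. Here we use that these records are independent of the replicas.
- For all $i$, $|\langle\mu,q^{(i)}\rangle|/\nu\le2\mathcal MR^2/\sqrt\omega\le2^k$.

Under the first event, each skip has probability at most $2^{-k}$. So, except with negligible probability, the actual run equals the run without skips and does not return $\bot$.

In the search for $o_i$, all values lie in the interval of radius $1$ around $\langle\mu,q^{(i)}\rangle/\nu$. Except with negligible probability, all count noises are smaller than $k/2$ in absolute value. Each bisection then keeps a half that meets this interval. Hence $o_i$ is within $3/2$ of the interval's center, and the candidate drops no record.

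Finally, $\mathbf E\operatorname{tr}P=\mathbf E\|v\|_2^2$ in the run without skips. Markov's inequality gives
$$\operatorname{tr}P=O\big(k^5(1+d\omega)\big)$$
with probability at least $3/4$. So the candidate has all these properties with probability at least $1/2$. The $k$ candidates of this scale are independent given the second half. Except with negligible probability, one of them has all the properties and passes Step 5.

**The selected candidate.** By Lemma A.1, except with negligible probability, $\frac1r\sum_{i=1}^r\|v^{(i)}\|_2^2$ is within a factor $2$ of $\operatorname{tr}P$ for every candidate. The selected value of $\nu^2\operatorname{tr}P$ is then at most four times that of the good candidate. Recall that $\omega=\tilde O(1/(\varepsilon n))$. The covariance $V$ of the noise in Step 6 therefore satisfies
$$\sqrt{\operatorname{tr}V}=\tilde O\!\left(\frac{K\|\sigma\|_1}{\varepsilon n}\sqrt{1+\frac d{\varepsilon n}}\right). \tag{9}$$
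Selection does not use $v^{(0)}$. By Lemma A.1, the noise has norm at most $\sqrt{5k\operatorname{tr}V}$, except with negligible probability.

As in Lemma 4.4, the selected candidate drops at most $2B=\tilde O(1/\varepsilon)$ records. Typical records have $\ell_2$ diameter at most $2k\sqrt K\,\|\sigma\|_1$. Dropping thus moves the mean by $\tilde O(\sqrt K\|\sigma\|_1/(\varepsilon n))$, which is within the claimed bound. ∎

### 4.5 General $\ell_p$ error

Let $s_i=\sqrt{\Sigma_{ii}}$. Optimizing over all noise shapes for a known $\Sigma$ leads to the benchmark
$$\Gamma_p(\Sigma)=\inf\Big\{\big\|(\sqrt{M_{ii}})_{i\le d}\big\|_p\ :\ M\succ0,\ \operatorname{tr}(\Sigma M^{-1})\le1\Big\}.$$
This is a distributional analogue of the quantity studied by Nikolov and Tang [6]. A diagonal $M$ with $M_{ii}\propto s_i^{4/(p+2)}$ shows that $\Gamma_p(\Sigma)\le\|s\|_{2p/(p+2)}$, the quantity in PLAN's bound.

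**Theorem 4.8.** *There is an $(\varepsilon,\delta)$-DP algorithm with the resources of Theorem 4.7 and the following guarantee. Suppose it receives $n=\tilde\Omega(d/\varepsilon)$ independent samples from a Gaussian satisfying (1), with all $s_i\ge1/R$. With probability at least $1-\beta$, simultaneously for all $p\in[2,\infty]$,*
$$\|\tilde\mu-\mu\|_p=\tilde O\!\left(\frac{\|s\|_p}{\sqrt n}+\frac{\Gamma_p(\Sigma)}{\varepsilon n}\right).$$

*Proof.* Split the stream into $\lfloor\log_2d\rfloor+1$ equal parts, and divide $\beta$ among them. Start with $I=\{1,\dots,d\}$. On each part, run Estimate on the coordinates in $I$. By Lemma A.1, the selected candidate's vectors $v^{(1)},\dots,v^{(r)}$ estimate all noise variances $V_{ii}$ within a factor $2$. Finalize the output on the $\lceil|I|/2\rceil$ coordinates with the smallest estimates, and remove them from $I$. The parts are disjoint, so privacy follows from Lemma 4.4.

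Let $E_I$ be the restriction to the coordinates in $I$, and let $\Sigma_I=E_I\Sigma E_I^\top$. The quantity $\operatorname{tr}\Sigma_I^{1/2}$ is the nuclear norm of $E_I\Sigma^{1/2}$. It lies in $[1/R,R]$, so (1) holds in each round. For every feasible $M$,
$$\operatorname{tr}\Sigma_I^{1/2}\le\|E_IM^{1/2}\|_F\,\|M^{-1/2}\Sigma^{1/2}\|_F\le\Big(\sum_{i\in I}M_{ii}\Big)^{1/2}.$$
Hölder's inequality gives $\operatorname{tr}\Sigma_I^{1/2}\le|I|^{1/2-1/p}\,\Gamma_p(\Sigma)$.

Each finalized coordinate has $V_{ii}\le8\operatorname{tr}V/|I|$. By (9), its noise is $\tilde O(|I|^{-1/p}\Gamma_p(\Sigma)/(\varepsilon n))$. So each round contributes noise of $\ell_p$ norm $\tilde O(\Gamma_p(\Sigma)/(\varepsilon n))$.

By Gaussian tail bounds, sampling and dropping contribute $\tilde O(s_i/\sqrt n+s_i/(\varepsilon n))$ in coordinate $i$. Every feasible $M$ satisfies $\Sigma\preceq M$, so $\|s\|_p\le\Gamma_p(\Sigma)$. None of the probabilistic events used depends on $p$. ∎

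## 5 Examples of concentrated distributions

### 5.1 Gaussian and log-concave data

For a Gaussian, $\|X-\mu\|_*^2$ is a nonnegative quadratic form with mean $\|\sigma\|_1$. Lemma A.1 gives $K=5$ for every $\Sigma$.

For a log-concave distribution, Borell's lemma says that a seminorm exceeds $O(t)$ times its mean with probability at most $e^{-t}$, for $t\ge1$. Hence $K=O(1)$.

In an eigenbasis of $\Sigma$, the scaled concentration condition of [1] gives $\Pr[\|X-\mu\|_*^2>t\|\sigma\|_1]\le e^{-\Omega(t)}$ for $t>\ln d$. It implies $K=O(\log2d)$.

### 5.2 Sparse binary data

Partition $d$ items into $g\ge2$ unknown bundles of size $b=d/g$. Let a record be the indicator vector of a uniformly random bundle. Then $\Sigma$ has the eigenvalue $b/g$ with multiplicity $g-1$, and its other eigenvalues are zero. So $\|\sigma\|_1\le\sqrt d$. By symmetry $\|X-\mu\|_*$ is constant, and $K=1$.

Here $\sum_i\sqrt{\Sigma_{ii}}=\Theta(\sqrt{db})$. For $n\ge d/\varepsilon$, Estimate improves on PLAN's privacy term by a factor $\sqrt b$, up to logarithms. It runs in time $\tilde O(nb)$.

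## 6 Related Work

**Statistical private mean estimation.** The square-root noise shape and the question studied here come from [1]. Dagan et al. [2] treat general known covariance, and also give an unknown-covariance estimator that adapts to coordinate variances. For diagonal $\Sigma$ and $n<d/\varepsilon$, the estimators of [1, 2] can be more accurate than ours. Gaucher et al. [3] show that unknown covariance forces some dependence on $d$.

Covariance-aware estimators [7, 8, 9] solve the different problem of small Mahalanobis error. The efficient ones work with a $d\times d$ covariance estimate and add noise of that shape. The privacy of Gaussian samples with a data-dependent covariance goes back to Blocki et al. [10].

**Momentum and oscillators.** Summing several momentum vectors with different damping rates is the aggregated momentum method of Lucas et al. [11]. Yarotsky [12] analyzes stochastic methods with geometrically spaced memory through transfer functions, and Lemma 4.5 follows that approach. Dereziński and Sidford [13] approximate the nuclear norm in time $\tilde O(\mathrm{nnz}+d^2)$, with repeated access to the data and without privacy.

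Ceriotti, Bussi and Parrinello [14] use classical colored noise to give harmonic modes their quantum fluctuations. Inequality (5) is the covariance form of the uncertainty principle [15]. The amount of noise needed to preserve it under friction is known from Lindblad's work [16]. We use this invariant as a privacy guarantee for arbitrary streams.

**Clipping and privacy accounting.** Estimating norms by random projections is the Johnson–Lindenstrauss method. Averaging only mutually close records follows FriendlyCore [17] and its use in [2]. Charging a sequence of tests mainly for its rare outcomes is the idea behind the sparse vector technique and target charging [18]. Privacy amplification by iteration [19] also uses a hidden state, but requires contractive updates. The updates (2) need not be contractive.

## 7 Conclusion and future work

For concentrated data and $n=\tilde\Omega(d/\varepsilon)$, the $\ell_2$ accuracy that PLAN would have in the eigenbasis is available in one pass, at nearly the cost of computing an average. The following questions remain.

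- Our logarithmic factors are large, and we have not analyzed finite precision. Can the method be made practical?
- We prove approximate DP, whereas PLAN satisfies zCDP. Can the same resources give zCDP when $n$ is large enough?
- Does Theorem 4.8 extend to $1\le p<2$?

## Appendix A: Useful statements from probability theory

**Lemma A.1** (from [20, Lemma 1]). *Let $W$ be a positive semidefinite quadratic form in a centered Gaussian vector. Then $\Pr[W>5t\,\mathbf EW]\le e^{-t}$ for $t\ge1$. The average of $r$ independent copies of $W$ lies in $[\mathbf EW/2,\,2\,\mathbf EW]$ with probability at least $1-2e^{-r/16}$.*

**Lemma A.2** (Burkholder–Rosenthal inequality; see [21]). *For real martingale differences $X_s$ and $k\ge2$,*
$$\Big\|\sum_sX_s\Big\|_{L^k}\le O(k)\left(\Big\|\sum_s\mathbf E_{s-1}X_s^2\Big\|_{L^{k/2}}^{1/2}+\Big(\sum_s\|X_s\|_{L^k}^k\Big)^{1/k}\right).$$

## Appendix B: Proof of Lemma 4.5

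Let $z$ be a complex number with $|z|\le1-\omega$, and put $s=1-z$. Then $\operatorname{Re}s>0$ and $|s|\ge\omega$. Since $1-b_jz=2^{-j}+b_js$, we have $|1-b_jz|\ge|s|/2$. Writing $\psi=\sum_j(1-b_jz)^{-1}$, we get
$$\phi=\psi-s\psi,\qquad |\phi|\le|\psi|\le\frac{2L}{|s|},\qquad |\phi'|\le\frac{4L}{|s|^2}.$$

**The denominator.** We claim that
$$|s+h\phi|\ge\frac{|s|^2+h}{45L|s|}. \tag{10}$$
If $|s|^2\ge4hL$, then $|s+h\phi|\ge|s|/2$, which implies (10).

Otherwise $|s|<2\sqrt{hL}\le1/(18L)$. Every term of $\psi$ has positive real part. Some $j\le L$ has $2^{-j}\in[|s|/2,|s|]$, and the real part of that term is at least
$$\frac{2^{-j}}{(2^{-j}+|s|)^2}\ge\frac2{9|s|}.$$
Hence $\operatorname{Re}\phi\ge2/(9|s|)-2L\ge1/(9|s|)$, and so $|s+h\phi|\ge h/(9|s|)$. Since $|s|^2+h\le5Lh$, this gives (10).

**Pointwise bounds.** By (10), all the filters are analytic on a neighborhood of the closed disc $|z|\le1-\omega$. On that disc,
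$$|D|\le\frac{45L|s|}{|s|^2+h},\qquad |A|\le2|D|,\qquad |G|\le\frac{90L^2}{|s|^2+h}.$$
Each filter $F$ in part (a) therefore satisfies $|F|^2=O(L^4/(|s|^2+h))$. Differentiating $hG=1-sD$ gives
$$|(hG)'|=h\,|\phi+s\phi'|\,|D|^2=O\!\left(\frac{L^3h|s|}{(|s|^2+h)^2}\right)=O\!\left(\frac{L^3\sqrt h}{|s|^2+h}\right).$$

**Coefficients.** On the circle $z=(1-\omega)e^{i\vartheta}$, $|\vartheta|\le\pi$, we have $|s|^2\ge\omega^2+\vartheta^2/5$. Thus
$$\frac1{2\pi}\int_{-\pi}^{\pi}\frac{d\vartheta}{|s|^2+h}\le\frac{\sqrt5}{2\sqrt{\omega^2+h}}\le\frac2\lambda .$$
Since $\rho=(1-\omega)^2$, every filter satisfies $e^{\omega l}|F_l|\le(1-\omega)^l|\hat F_l|$.

Parseval's identity on this circle gives (a). Cauchy's coefficient formula applied to $G$ gives (b). The same formula applied to $(hG)'$, together with $\sqrt h\le\lambda$, gives (c). ∎
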